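# When a Bias Certificate Need Not Be Trusted: Auditing Every Symmetric Convex Bound on Offline Contrasts

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for learning from biased offline data usually assume a certificate, that is, a set known to contain the source–target bias. We show that in linear reward models the certificate need not be believed. Take any finite action set in $\mathbb R^d$, any offline design, unrestricted reward levels and any closed symmetric convex bias set $\mathcal B$. Let $\mathfrak R_T(\mathcal B)$ be the minimax regret under Gaussian noise when the bias is guaranteed to lie in $\mathcal B$. For every $\gamma\in(0,1]$, one learner has regret at most $(1+\gamma)\mathfrak R_T(\mathcal B)+\gamma\sqrt T$ when the certificate is true, and $\tilde O(\gamma^{-2}d\sqrt T)$ when it is false. For constant $\gamma$, the trade-off between the additive term and the worst-case rate is optimal up to logarithms. A contextual version allows shared features and unbalanced source data. The result needs no formula for $\mathfrak R_T(\mathcal B)$. Using the $MM^*$ estimate from convex geometry, we prove that whenever a certificate permits low regret, it also permits a cheap audit.

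## 1 Introduction

A platform redesigns its pages, and an analyst asserts that old comparisons between layouts still hold up to a tolerance. If the assertion is right, the old logs can replace most new exploration. If it is wrong, a learner that relies on it may discard the best layout permanently. Anonymous (2027) showed that only the bias in *action contrasts* matters, and found the minimax rate for independent cells with a supplied bound on that bias. They also showed that target data cannot honestly certify the bound at the scale their order improvement requires. They left open structured and unbalanced models, and their barrier concerns confidence bounds rather than regret. We ask how much of a certificate's value survives when it may be false.

Existing evidence suggests that little does. In multi-armed bandits, gains on favorable instances force losses elsewhere (Lattimore, 2015; Cheung & Lyu, 2024). Zhou et al. (2026) invoke this obstruction to justify assuming a valid Euclidean bound in linear bandits. Han et al. (2026) use an ellipsoid, either supplied or learned with a radius that includes the online confidence width. Zhang et al. (2025) obtain sublinear regret with an unknown bias bound.

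The closest positive result is due to Cutkosky et al. (2022). On an ellipsoidal action set, an accurate recommended action gives regret $\tilde O(\sqrt T)$ with worst case $\tilde O(d\sqrt T)$. They note that corralling (Agarwal et al., 2017) would give $d^2\sqrt T$ in the worst case. Their argument estimates a Euclidean norm. On the cube, estimating the optimal value is almost as hard as finding a good action (Meisami, 2026).

**Table 1: Side information in the closest results.**

| Work | Actions | Side information | Main guarantee if it is false |
|---|---|---|---|
| Anonymous (2027) | independent cells | relative-bias bound | none |
| Zhou et al.; Han et al. (2026) | linear | ball; ellipsoid | none |
| Cutkosky et al. (2022) | an ellipsoid | recommended action | $\tilde O(d\sqrt T)$ |
| This paper | any finite set in $\mathbb R^d$ | any symmetric convex set, any offline design | $\tilde O(d\sqrt T)$ |

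We make three contributions.

**The trusted minimax regret without trust.** For every action set, offline design and symmetric convex certificate, we match the trusted minimax regret up to a factor $1+\gamma$ and an additive $\gamma\sqrt T$, with worst-case regret $\tilde O(\gamma^{-2}d\sqrt T)$. Examples include relative-bias bounds, ellipsoids, subspaces, and $\ell_1$ or nuclear-norm balls. The benchmark is the exact minimax value, whose order is delicate even without bias (Chandak et al., 2026).

**A guard for any proposal.** The audit wraps an arbitrary learner. Its key property is Proposition 1: each geometric obstruction to our audit yields a regret lower bound for every learner that trusts the certificate.

**The remaining price.** For unknown relative bias $\beta$ and a well-designed source of size $N$, we obtain $\tilde O(\min\{d\sqrt T,\ T(\beta+d/\sqrt N)+\sqrt T\})$ on every finite action set. The added $\sqrt T$ is necessary up to logarithms.

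Several ingredients are borrowed. Checking an estimate by its squared error on fresh data follows Robins & van der Vaart (2006) and Foster et al. (2019). Repeated random probes appear in Cutkosky et al. (2022) and Maiti et al. (2026), and ours use precision sampling (Andoni et al., 2011). Gap-weighted designs and multiplicative gap estimates come from Abe & Long (1999), Wagenmaker et al. (2021) and Simchi-Levi & Xu (2022). Gaussian-prior lower bounds appear in Rusmevichientong & Tsitsiklis (2010). The new step compares the cost of auditing with the unknown minimax regret.

## 2 The Certificate Model

Contexts $x_t$ are independent and uniform on $M$ cells. Cell $x$ has a known set $\mathcal A_x\subset\mathbb R^d$ of at most $K$ actions, and within-cell differences together span $\mathbb R^d$. Target rewards and the source sample $Z\in\mathbb R^N$ are
$$Y_t=c_{x_t}+\langle A_t,\theta\rangle+\eta_t,\qquad Z=X(\theta+b)+c^s+\eta^s. \tag{1}$$
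The known design $X$ is arbitrary and may be rank deficient. The target levels $c_x$ are unrestricted. The source levels $c^s$ range over a known subspace $\mathcal U$, for example the vectors that are constant within cells. All noise variables are independent, centered, 1-sub-Gaussian and independent of the contexts.

A policy $\pi$ selects one action per cell. Put $\bar\pi=M^{-1}\sum_x\pi(x)$ and
$$\Delta_z(\pi)=\max_{\pi'}\langle\bar\pi'-\bar\pi,z\rangle,\qquad \|z\|_{\rm osc}=\max_\pi\Delta_z(\pi).$$
We assume $\|\theta\|_{\rm osc}\le1$. Given its random seed, any learner chooses a policy $\pi_t$ before seeing $x_t$. Its regret $R_T=\sum_{t\le T}\Delta_\theta(\pi_t)$ has the same expectation as the usual pseudo-regret.

A *certificate* is a nonempty closed convex set $\mathcal B=-\mathcal B\subset\mathbb R^d$. Its *trusted minimax regret* is
$$\mathfrak R_T(\mathcal B)=\inf_{\text{learners}}\ \sup_{\|\theta\|_{\rm osc}\le1,\ b\in\mathcal B,\ c,\ c^s}\mathbb ER_T, \tag{2}$$
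evaluated with standard Gaussian noise. We treat two regimes together.

| Regime | $D$ | $\kappa$ | $\Lambda$ | $k_0$ |
|---|---|---|---|---|
| (A) one cell, any number of actions | $d$ | $1$ | $0$ | $1$ |
| (B) $M$ cells, $MK\le T$ | $K$ | $K$ | $MK$ | $\sqrt d$ |

Write $L=\log(eT)$ and $\delta=(eT)^{-5}$. The vector $g$ is standard Gaussian, $|\cdot|$ is the Euclidean norm, and $\mathrm{gw}(S)=\mathbb E\sup_{z\in S}\langle z,g\rangle$. The letter $C$ denotes universal constants.

## 3 Auditing Historical Contrasts

The inputs are certificates $\mathcal B_1\subset\dots\subset\mathcal B_J$, a proposal learner $\mathsf A$, and $\gamma,\lambda\in(0,1]$. Fix a large universal constant $C_1$, then a sufficiently large $C_0$, and set
$$\epsilon_0=C_0\lambda^{-1}L^3\sqrt{dD/T}.$$
If $\epsilon_0>1$, simply run $\mathsf A$. From now on assume $\epsilon_0\le1$, so that $d\le T$. Constants in the lemmas do not depend on $C_0$.

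**Relative gap estimates.** Call $\hat\theta$ *$\epsilon$-accurate* if, for every policy,
$$\Delta_\theta\le2\Delta_{\hat\theta}+\epsilon,\qquad \Delta_{\hat\theta}\le2\Delta_\theta+\epsilon. \tag{3}$$
Zero is 1-accurate. Given $\hat\theta$ and $\epsilon$, let $\hat\pi$ be optimal for $\hat\theta$ and define
$$u_\pi=\bar\pi-\bar{\hat\pi},\qquad w_\pi=1+\Delta_{\hat\theta}(\pi)/\epsilon,\qquad \|z\|_{\rm loc}=\max_\pi|\langle u_\pi,z\rangle|/w_\pi.$$
Throughout this section, $\hat\theta$ is $\epsilon$-accurate, $\epsilon_0\le\epsilon\le1$, and $\alpha=\epsilon/7000$. In particular, $\|\hat\theta\|_{\rm osc}\le3$ and $w_\pi\le4/\epsilon$.

**Lemma 1 (Local geometry).**

(a) *If $\|\theta'-\theta\|_{\rm loc}\le\epsilon/16$, then $\theta'$ is $(\epsilon/2)$-accurate.*

(b) *There are linear coordinates, determined by $\hat\theta$ and $\epsilon$, in which every policy satisfies*
$$|u_\pi|^2\le w_\pi,\qquad \frac1M\sum_x|\pi(x)-\hat\pi(x)|^2\le\frac dD\,w_\pi. \tag{4}$$

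(c) *In these coordinates, for any $0<\sigma\le\epsilon$, the learner can observe $y=\theta+\sigma\zeta$, with $\zeta$ a centered 1-sub-Gaussian vector given the past, at expected regret at most $C(D\epsilon/\sigma^2+\Lambda L)$.*

We use these coordinates, in which $\|z\|_{\rm loc}\le|z|$, and call the observation in (c) a *sweep*.

**Splitting the parameter space.** For each certificate we may assume that $\mathcal B$ is compact and $c^s=0$ (Appendix A). That appendix also attaches two matrices to $\mathcal B$: the covariance $\Sigma_1$ of a Gaussian that lies in $\mathcal B$ with high probability, and the matrix $\Sigma_2$ of its John ellipsoid. If the bias were $N(0,\Sigma)$, the source information about $\theta$ would be
$$G_\Sigma=X^\top(I+X\Sigma X^\top)^{-1}X.$$

For a *level* $k\in[k_0,d]$, put $s=\sqrt{kD/(dT)}$. Let $P$ be the spectral projection of $G_{\Sigma_1}$ for eigenvalues at most $(60s)^{-2}$, and let $Q=I-P$. In regime (A), let $F$ be the spectral subspace of $G_{\Sigma_2}$ for eigenvalues at most $T/d$. In regime (B), let $F=\mathbb R^d$. Write $P_F$ for the orthogonal projection onto $F$.

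**Lemma 2 (What a true certificate supplies).** *We have $\mathrm{gw}(Q\mathcal B)\le\alpha\sqrt k$. The learner can compute $\nu_1\in\operatorname{range}Q$ and $\nu_2\in F^\perp$ from $Z$ such that, if $b\in\mathcal B$,*
$$|\nu_1-Q(\theta+b)|\le\alpha,\qquad|\nu_2-P_{F^\perp}\theta|\le\alpha.$$
*These inequalities hold on one event of probability at least $1-\delta$, common to all choices of $\hat\theta,\epsilon,k$ and $\mathcal B$.*

Call $\mathcal B$ *$k$-admissible* if
$$\mathbb E\|Pg\|_{\rm loc}\le30\sqrt k\qquad\text{and}\qquad\dim F\le192k^2. \tag{5}$$
The learner can evaluate (5) without collecting rewards.

**Proposition 1 (Low trusted regret implies admissibility).** *If $\mathfrak R_T(\mathcal B)\le k\sqrt{DT/d}$, then $\mathcal B$ is $k$-admissible.*

The reason is that the source and certificate together leave Gaussian uncertainty on the range of $P$. If that subspace were expensive to learn, even a trusting learner would incur large regret. On the range of $Q$, the certificate has small Gaussian width. A true certificate then gives small Euclidean error, which can be checked much more cheaply than $\theta$ can be learned.

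**Lemma 3 (Residual test).** *Suppose $\dim F\le192k^2$. For a vector $\tilde\theta$ determined by the past, put*
$$e_1=P_{F^\perp}\theta-\nu_2,\qquad e_2=Q(P_F\theta+\nu_2)-\tilde\theta.$$
*There is a test with expected regret at most $C(DkL^3/\epsilon+\Lambda L^2)$ that, with probability at least $1-2\delta$, accepts if $|e_1|\le\alpha$ and $|e_2|\le4\alpha$, and rejects if $|e_1|\ge400\alpha$ or $|e_2|\ge8\alpha$.*

**The audit.** Start with $\hat\theta=0$ and $\epsilon=1$. While $\epsilon\ge\epsilon_0$, run a phase that tries the levels $k=k_0,2k_0,4k_0,\ldots$ not exceeding $d$:

1. Choose the largest $k$-admissible certificate $\mathcal B$ in the list. If there is none, skip the level.
2. Take a sweep $y$ with $\sigma^2=\alpha^2/(C_1kL)$.
3. Let $\tilde\theta$ be the Euclidean projection of $Qy$ onto $\nu_1-Q\mathcal B$.
4. Run the residual test. If it accepts, end the phase with $\theta'=Py+\tilde\theta$.

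If no level accepts, let $\theta'$ be a sweep with $\sigma^2=\alpha^2/(C_1dL)$. Then replace $(\hat\theta,\epsilon)$ by $(\theta',\epsilon/2)$.

**The guard.** The audit ends with an estimate $\hat\theta$ and an accuracy $\epsilon_*\in[\epsilon_0/2,\epsilon_0)$. Start $\mathsf A$ from its first round, giving it $Z$ but none of the audit rewards. Once the sum of $\Delta_{\hat\theta}$ over its policies exceeds $(1+2/\gamma)\epsilon_*T$, switch permanently to $\hat\pi$. All interaction stops at round $T$.

## 4 When Offline Information Can Be Used Without Trust

**Theorem 1 (Every certificate can be audited).** *In either regime, the guarded learner satisfies, for every bias $b$,*
$$\mathbb ER_T\le\frac{CL^3}{\gamma\lambda}\sqrt{dDT}+C\Lambda L^4. \tag{6}$$
*For every $j$ and every instance with $b\in\mathcal B_j$, it also satisfies*
$$\mathbb ER_T\le(1+\gamma)\,\mathbb ER_T(\mathsf A)+\lambda\big(\mathfrak R_T(\mathcal B_j)+\sqrt{\kappa T}\big)+C\Lambda L^4, \tag{7}$$
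*where $\mathbb ER_T(\mathsf A)$ is the regret of the proposal run alone on that instance.*

Neither bound depends on $J$. In regime (A), the scale in (6) is $d\sqrt T$, the minimax order over action sets (Dani et al., 2008). In regime (B) it is $\sqrt{dKT}$, the minimax order over feature maps for fixed $K$.

**Corollary 1 (Trusted minimax regret without trust).** *In regime (A), for every action set, offline design, certificate $\mathcal B$ and $\gamma\in(0,1]$, one learner satisfies, under Gaussian noise,*
$$\boxed{\begin{aligned}\mathbb ER_T&\le(1+\gamma)\,\mathfrak R_T(\mathcal B)+\gamma\sqrt T&&\text{if }b\in\mathcal B,\\ \mathbb ER_T&\le C\gamma^{-2}L^3\,d\sqrt T&&\text{for every }b.\end{aligned}}$$
*In regime (B), replace $\sqrt T$ by $\sqrt{KT}$ in the first line and $d\sqrt T$ by $\sqrt{dKT}$ in the second, and add $CMKL^4$ to both.*

*Proof.* Apply Theorem 1 with both parameters equal to $\gamma/3$. Use a proposal whose worst-case regret on $\mathcal B$ is within $\gamma\sqrt{\kappa T}/3$ of (2). □

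Taking $\gamma=1/L$ in regime (A) preserves even the leading constant of $\mathfrak R_T(\mathcal B)$ whenever that value is at least of order $\sqrt T$.

**Corollary 2 (Unknown relative bias).** *Suppose $X$ has full column rank after projecting out $\mathcal U$. Let $\hat\theta^s$ be the source least-squares estimate, and let $r_N$ bound $\mathbb E\|\hat\theta^s-\theta-b\|_{\rm osc}$ for all permitted noise laws. A learner given no bias bound satisfies, with $\beta=\|b\|_{\rm osc}$,*
$$\mathbb ER_T\le\min\Big\{CL^3\sqrt{dDT},\ 4T(\beta+r_N)+2\sqrt{\kappa T}\Big\}+C\Lambda L^4.$$

*Proof.* Let $\mathsf A$ play the policy that is optimal for $\hat\theta^s$. Its regret is at most $T(\beta+r_N)$. Hence the oscillation ball of radius $\beta'$ has trusted minimax regret at most $T(\beta'+r_N)$. Use $\gamma=\lambda=1$ and the radii $2^j/T$ for $0\le j\le\lceil\log_2T\rceil$. If $\beta\le1$, one radius lies in $[\beta,2\beta+1/T]$, and Theorem 1 gives the claim. If $\beta>1$, use (6) and $R_T\le T$. □

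**Comparison with supplied bounds.** For balanced independent cells, $d=M(K-1)$ and $r_N\le C\sqrt{MK\log K/N}$. Corollary 2 then recovers the source-assisted term of Anonymous (2027) with no bias bound supplied, at the displayed additive cost. For one cell with a G-optimal source design, $r_N\le Cd/\sqrt N$, which gives the rate in the introduction. Approximating the oscillation norm by a Euclidean norm would not give this rate, since the approximation loses a factor of order $\sqrt d$ on the cube.

## 5 Paying for the Audit

The audit never certifies accuracy below $\epsilon_0/2$, so it is consistent with the honesty barrier of Anonymous (2027). Smaller errors already fit within the worst-case budget. The argument of Lattimore (2015) shows that the remaining price is unavoidable.

**Proposition 2 (The additive term is necessary).** *Let $M=1$, let the actions be zero and the $d$ coordinate vectors, and take any source design. If a learner has expected regret at most $B\le T/8$ on all Gaussian instances, then it has expected regret at least $dT/(16B)$ on an instance with $b=0$.*

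For a balanced source with $N\to\infty$, we have $\mathfrak R_T(\{0\})\to0$. Theorem 1 with $\gamma=1$ then gives the pair $(\lambda\sqrt T,\ CL^3d\sqrt T/\lambda)$, whose product is optimal up to $CL^3$. Proposition 2 also shows that $d\sqrt T$ cannot always be replaced by the action set's own minimax regret, which here is of order $\sqrt{dT}$. The known multi-armed impossibility results concern this action set.

## 6 Discussion and Conclusion

In a linear reward model, a symmetric convex certificate can be audited for a small fraction of the regret that remains when it is trusted, plus a lower-order term in the dimension. Any present or future upper bound under such a certificate therefore has a version that tolerates a false certificate.

We do not claim computational efficiency. The benchmark is worst-case over targets and uses Gaussian noise, although Theorem 1 applies to sub-Gaussian instances. In regime (B), we do not claim that the dependence on $K$ or the additive terms are optimal. One-sided certificates and adversarial contexts are not covered.

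## A Geometric Tools and Removal of Levels

We use four standard facts. In the first two, $p$ is any seminorm.

**(T1)** If $\mathbb Ee^{\langle z,\zeta\rangle}\le e^{|z|^2/2}$ for all $z$, then $p(\zeta)\le C\sqrt L\,\mathbb Ep(g)$ with probability at least $1-\delta$. This follows from the tail form of Talagrand's comparison inequality (Vershynin, 2018, §8.6), since $\sup_{|z|\le1}p(z)\le\sqrt{\pi/2}\,\mathbb Ep(g)$.

**(T2)** If $0\preceq\Sigma\preceq\Sigma'$, then $\mathbb Ep(\Sigma^{1/2}g)\le\mathbb Ep(\Sigma'^{1/2}g)$, by Jensen's inequality.

**(T3) The $MM^*$ estimate** (Figiel & Tomczak-Jaegermann, 1979; Pisier, 1989, Chapters 2–3). For every symmetric convex body $\mathcal B\subset\mathbb R^m$ with gauge $\|\cdot\|_{\mathcal B}$, some invertible $A$ satisfies
$$\mathbb E\|Ag\|_{\mathcal B}\cdot\mathrm{gw}(A^{-1}\mathcal B)\le Cm\log(em).$$

**(T4) John's theorem.** For every compact symmetric convex $\mathcal B\subset\mathbb R^d$, there is $\Sigma_2\succeq0$ with $\Sigma_2^{1/2}B_2\subset\mathcal B\subset\sqrt d\,\Sigma_2^{1/2}B_2$, where $B_2$ is the unit ball.

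Apply (T3) in the span of $\mathcal B$, and scale $A$ so that $\mathbb E\|Ag\|_{\mathcal B}=1/(C\sqrt L)$ with the constant of (T1). Put $\Sigma_1=AA^\top$, or $\Sigma_1=0$ if $\mathcal B=\{0\}$. Then
$$\Pr(Ag\notin\mathcal B)\le\delta,\qquad\mathrm{gw}(A^{-1}\mathcal B)\le CdL^{3/2}. \tag{8}$$

**Reduction to compact certificates.** Any certificate decomposes as $\mathcal B=\mathcal V+\mathcal B_0$, with $\mathcal V$ a subspace and $\mathcal B_0$ compact, symmetric and convex. Let $X_0$ be $X$ followed by orthogonal projection onto $(\mathcal U+X\mathcal V)^\perp$.

For every $\theta$ and $b_0\in\mathcal B_0$, some $v\in\mathcal V$ and $c^s\in\mathcal U$ satisfy $X(\theta+b_0+v)+c^s=X_0(\theta+b_0)$. Thus the model with $(X_0,\mathcal B_0)$ and no source level is a submodel, and its lower bounds apply to (2).

Conversely, our audit uses $Z$ only through $X_0^\top Z$. For $b=v+b_0$ this equals $X_0^\top(X_0(\theta+b_0)+\eta^s)$. We may therefore write $(X,\mathcal B,b)$ for $(X_0,\mathcal B_0,b_0)$.

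The range of every such $X_0$ lies in one fixed subspace $\mathcal S$, the projection of the original range of $X$ onto $\mathcal U^\perp$. Since $\dim\mathcal S\le d$, (T1) gives, with probability at least $1-\delta$,
$$|P_{\mathcal S}\eta^s|\le C\sqrt{dL}. \tag{9}$$

## B Local Geometry: Proof of Lemma 1

**Part (a).** Put $e(\pi)=\langle u_\pi,\theta'-\theta\rangle$. By (3), $|e(\pi)|\le\epsilon w_\pi/16\le(\Delta_\theta(\pi)+\epsilon)/8$. Also,
$$\Delta_{\theta'}(\pi)-\Delta_\theta(\pi)=\max_{\pi'}\{e(\pi')-\Delta_\theta(\pi')\}-e(\pi).$$
The maximum lies in $[-\epsilon/8,\epsilon/8]$. Hence $|\Delta_{\theta'}-\Delta_\theta|\le\Delta_\theta/8+\epsilon/4$, which implies (3) at accuracy $\epsilon/2$.

**Parts (b) and (c), regime (A).** Policies are actions. We use the exchange argument for volumetric spanners (Bhaskara et al., 2023). Put $v_a=u_a/\sqrt{w_a}$. Choose $v_i=v_{a_i}$ for $i\le2d$, with repetitions allowed, to maximize $\det\sum_iv_iv_i^\top$. Choose coordinates in which
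$$\sum_{i\le2d}v_iv_i^\top=I. \tag{10}$$
Some $i$ has $|v_i|^2\le1/2$. Replacing $v_i$ by $v_a$ gives determinant $(1-|v_i|^2)(1+|v_a|^2)+\langle v_i,v_a\rangle^2$, which is at most one. Thus $|v_a|\le1$, proving (4).

To *probe* $\langle v_i,\theta\rangle$ with sub-Gaussian variance proxy $t\le\epsilon$, play $a_i$ and $\hat\pi$ each $\lceil2/(w_{a_i}t)\rceil$ times. Divide the difference of their sample means by $\sqrt{w_{a_i}}$. The two gaps sum to at most $\min\{2,2\epsilon w_{a_i}\}$, so the regret is at most
$$4\epsilon/t+2\le6\epsilon/t. \tag{11}$$
Probe every $i$ with $t=\sigma^2$, using fresh rewards. Multiply each result by $v_i$ and sum. By (10), this is a sweep.

**Parts (b) and (c), regime (B).** Put $\psi_{xa}=a-\hat\pi(x)$ and $\hat\Delta_{xa}=-\langle\psi_{xa},\hat\theta\rangle\ge0$. Define
$$\mathcal P=\Big\{p\ge0:\ \sum_ap_{xa}\le1\ \ \forall x,\quad \frac1M\sum_{x,a}p_{xa}\hat\Delta_{xa}\le\epsilon\Big\},\qquad V(p)=\frac1M\sum_{x,a}p_{xa}\psi_{xa}\psi_{xa}^\top.$$
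The design $p^0_{xa}=1/[K(1+\hat\Delta_{xa}/\epsilon)]$ belongs to $\mathcal P$, and $V(p^0)\succ0$. Let $p^*$ maximize $\log\det V$ on $\mathcal P$. Put $\bar p=p^0+p^*$ and choose coordinates with $KV(\bar p)=I$.

Cauchy–Schwarz gives $\langle u_\pi,z\rangle^2\le w_\pi Kz^\top V(p^0)z\le w_\pi|z|^2$, the first inequality in (4). For the second, take $p_{xa}=\mathbf 1\{a=\pi(x)\}/w_\pi$, which belongs to $\mathcal P$. First-order optimality and $V(p^*)\preceq I/K$ give
$$K\operatorname{tr}V(p)\le\operatorname{tr}\big(V(p^*)^{-1}V(p)\big)\le d.$$

The vectors $v_{xa}=(K\bar p_{xa}/M)^{1/2}\psi_{xa}$ satisfy $\sum v_{xa}v_{xa}^\top=I$. For each pair $(x,a)$, schedule $\lceil2K\bar p_{xa}/(M\sigma^2)\rceil$ pulls each of $a$ and $\hat\pi(x)$. These estimate $\langle v_{xa},\theta\rangle$ independently with proxy $\sigma^2$, and so give a sweep. Play $\hat\pi(x)$ in a cell whose schedule is complete.

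Each cell needs at most $n=8K/(M\sigma^2)+2K$ visits. For $t\ge2Mn$, a Chernoff bound shows that some schedule is unfinished after $t$ rounds with probability at most $Me^{-t/(8M)}$. The expected duration is therefore at most $CM(n+L)$. The estimated gaps of all scheduled pulls sum to at most $4K\epsilon/\sigma^2+3MK$. By (3) and optional stopping, the expected regret is at most twice this sum plus $\epsilon$ times the expected duration. This proves (c). □

## C From Trusted Regret to Admissibility

### C.1 Source information: proof of Lemma 2

Take $\Sigma\succeq0$ and $\tau>0$. Let $Q'$ be the spectral projection of $G=G_\Sigma$ for eigenvalues above $\tau^{-2}$, and put
$$R=Q'G^{+}X^\top(I+X\Sigma X^\top)^{-1}=Q'G^+(I+X^\top X\Sigma)^{-1}X^\top.$$
Then $RX=Q'$ and
$$RR^\top+Q'\Sigma Q'=R(I+X\Sigma X^\top)R^\top=Q'G^+Q'\preceq\tau^2I.$$
Since $R=RP_{\mathcal S}$, on the event (9) we have
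$$|RZ-Q'(\theta+b)|\le C\tau\sqrt{dL}. \tag{12}$$
This holds for all choices of coordinates at once, including choices that depend on $Z$.

For $\nu_1=RZ$, take $\Sigma=\Sigma_1$ and $\tau=60s$. The error in (12) is at most $C\sqrt{dDL/T}\le\alpha$. Moreover $\|QA\|_{\rm op}\le60s$, so (T2) and (8) give
$$\mathrm{gw}(Q\mathcal B)\le CsdL^{3/2}=C\sqrt k\,L^{3/2}\sqrt{dD/T}\le\alpha\sqrt k.$$

For $\nu_2=RZ$ in regime (A), take $\Sigma=\Sigma_2$ and $\tau=\sqrt{d/T}$. By (T4), $|P_{F^\perp}b|\le\tau\sqrt d$. With (12), the total error is at most $Cd\sqrt{L/T}\le\alpha$. In regime (B), take $\nu_2=0$. □

### C.2 The width bound in Proposition 1

Here $\hat\theta$ and $\epsilon$ are fixed, and the symbol $\theta$ denotes the parameter of an auxiliary hard instance. We use only (4) and $\|\hat\theta\|_{\rm osc}\le3$. Put
$$W=\mathbb E\|Pg\|_{\rm loc},\qquad r=s\sqrt k=s^2\sqrt{Td/D},\qquad\rho=sW/30.$$
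The hypothesis says $\mathfrak R_T(\mathcal B)\le rT$, and $rT\ge1$. Suppose for a contradiction that $W>30\sqrt k$, so that $\rho>r$.

**The prior.** Draw $\xi\sim N(0,s^2P)$ and $b\sim N(0,\Sigma_1)$ independently. Set
$$\theta=(2\rho/\epsilon)\hat\theta+\xi,\qquad c_x=-\langle\hat\pi(x),\theta\rangle.$$
We have $s\sqrt d\le\epsilon/(C_0L^3)$ and $W\le\sqrt d$. The deterministic part of $\theta$ therefore has oscillation at most $6\rho/\epsilon\le1/2$.

By (4), $\|\xi\|_{\rm osc}\le4|\xi|/\sqrt\epsilon$, whose root mean square is at most $4/(C_0L^3)$. So $\mathbb E\|\theta\|_{\rm osc}^2\le1$. By (T1) and (8), the instance lies outside the class in (2) with probability at most $2\delta$. Such instances contribute at most $T\sqrt{2\delta}\le rT$ to Bayes regret, by Cauchy–Schwarz. The optimal Bayes regret is thus at most $2rT$.

**The source reveals little.** Let $m_0=\mathbb E[\xi\mid Z]$ and $\xi'=\xi-m_0$. Given $Z$, the vector $\xi'$ is centered Gaussian with covariance $S_0=(s^{-2}I+G_{\Sigma_1})^{-1}P$. By the definition of $P$,
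$$\operatorname{Cov}(m_0)=s^2P-S_0\preceq s^4G_{\Sigma_1}P\preceq(s/60)^2P.$$
Hence $\mathbb E\|m_0\|_{\rm loc}\le\rho/2$, and $\|m_0\|_{\rm loc}\le\rho$ with probability at least $1/2$. Condition on such a $Z$. The mean reward $f(\pi)=\langle u_\pi,\theta\rangle$ equals $-2\rho(w_\pi-1)+\langle u_\pi,m_0+\xi'\rangle$, so
$$\langle u_\pi,\xi'\rangle-3\rho w_\pi\le f(\pi)\le2\rho-\rho w_\pi+\langle u_\pi,\xi'\rangle. \tag{13}$$

**The optimal reward is large.** Put $h(z)=\max_\pi\langle u_\pi,z\rangle/w_\pi\ge0$. We have $\|z\|_{\rm loc}\le h(z)+h(-z)$ and $S_0\succeq\frac49s^2P$. Symmetry and (T2) give $\mathbb Eh(\xi')\ge sW/3=10\rho$.

By (13), $w_\pi\ge1$ and $f(\hat\pi)=0$, we have $\max_\pi f(\pi)\ge h(\xi')-3\rho$. The expected optimal reward per round is therefore at least $7\rho$.

**No learner earns that much.** Let $S=\mathbb E\sum_{t\le T}w_{\pi_t}$ and $\psi_t=A_t-\hat\pi(x_t)$. Up to a known shift, round $t$ reveals $\langle\psi_t,\xi'\rangle+\eta_t$. The posterior of $\xi'$ remains Gaussian, with mean $m_t'$ and covariance $S_t\preceq s^2I$.

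The means form a martingale starting at zero. Given the past and $\psi_t$, its increment has second moment
$$\frac{|S_{t-1}\psi_t|^2}{1+\psi_t^\top S_{t-1}\psi_t}\le s^4|\psi_t|^2.$$
The second inequality in (4) gives $\mathbb E|m'_t|^2\le s^4(d/D)S$ for all $t\le T$. The first inequality and Cauchy–Schwarz then give
$$\mathbb E\sum_t\langle u_{\pi_t},\xi'\rangle=\mathbb E\sum_t\langle u_{\pi_t},m'_{t-1}\rangle\le\sqrt S\sqrt{Ts^4(d/D)S}=rS.$$
By (13), the learner's expected total reward is at most $2\rho T-(\rho-r)S\le2\rho T$.

Its conditional regret is thus at least $5\rho T$. Regret is nonnegative for every other $Z$, so its Bayes regret is at least $\frac52\rho T>\frac52rT$. This contradicts the upper bound $2rT$. □

### C.3 The dimension bound in Proposition 1

In regime (B), $\dim F=d\le k^2$. In regime (A), suppose $m=\dim F\ge1$ and fix a learner. Let $\mathbb E_0$ refer to $\theta=b=0$ with zero levels, and put
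$$V=\mathbb E_0\sum_tu_{A_t}u_{A_t}^\top,\qquad V'=V+(T/d)I.$$
By (10) and $w_a\ge1$, we can write $V'=\sum_an_au_au_a^\top$ with $n_a\ge0$ and $\sum_an_a\le3T$.

For a $V'$-orthonormal basis $z_1,\dots,z_m$ of $F$, we have $m=\sum_an_a\sum_j\langle u_a,z_j\rangle^2$. Some action has an inner sum of at least $m/(3T)$. Taking the corresponding combination of the $z_j$ and scaling down if necessary gives $z\in F$ with
$$z^\top V'z\le1,\qquad\|z\|_{\rm osc}=\omega:=\sqrt{m/(3T)}\le1.$$
The ridge identity and the definition of $F$ give
$$\min_h\big\{|X(z+\Sigma_2^{1/2}h)|^2+|h|^2\big\}=z^\top G_{\Sigma_2}z\le(T/d)|z|^2\le1.$$
For the minimizer, $b=\Sigma_2^{1/2}h$ lies in $\mathcal B$, and $z^\top Vz+|X(z+b)|^2\le1$.

Consider the two instances with parameter and bias $\pm(z,b)/2$, with levels chosen so that $\hat\pi$ has mean zero. By the chain rule, the relative entropy of the zero instance's transcript law with respect to either is at most $1/8$. The total variation distances are at most $1/4$.

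On every action sequence the two regrets are nonnegative and sum to $T\omega/2$. Their expectations under their respective instances therefore sum to at least $T\omega/4$. Hence $k\sqrt T\ge\mathfrak R_T(\mathcal B)\ge T\omega/8$, which gives $m\le192k^2$. □

## D The Residual Test: Proof of Lemma 3

Put $m=\dim F$ and $\sigma^2=\alpha^2/(C_1kL)$. Suppose $\hat z,\hat z'$ are independent with common mean $z$ and covariances at most $\Gamma$, where $\|\Gamma\|_{\rm F}\le\alpha^2/1000$. Their inner product has mean $|z|^2$ and variance at most $2\|\Gamma\|_{\rm F}|z|^2+\|\Gamma\|_{\rm F}^2$. By Chebyshev's inequality,
$$\big|\langle\hat z,\hat z'\rangle-|z|^2\big|\le(|z|^2+\alpha^2)/2\quad\text{with probability at least }0.99. \tag{14}$$

**Testing $e_2$.** Substitute two independent sweeps for $\theta$ in the definition of $e_2$. We may take $\Gamma=\sigma^2QP_FQ$, with $\|\Gamma\|_{\rm F}\le\sigma^2\sqrt m\le\alpha^2/1000$. Reject if the inner product exceeds $25\alpha^2$. By (14), this separates $|e_2|\le4\alpha$ from $|e_2|\ge8\alpha$ with error at most $0.01$.

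**Testing $e_1$.** In regime (B), $e_1=0$ and no test is needed. In regime (A), put $n=2d$. By (10), the map $z\mapsto(\langle v_i,z\rangle)_{i\le n}$ is an isometry. Let $H$ be the orthogonal projection onto the image of $F$, let $\phi$ be the image of $\theta-\nu_2$, and put $f=(I-H)\phi$. Then $|f|=|e_1|$.

Draw independent uniform variables $U_i$ on $[0,1]$ and set
$$p_i=\max\{H_{ii},1/n\},\qquad q_i=\max\{U_i,p_i\},\qquad\mathcal I=\{i:U_i\le p_i\}.$$
Obtain $\phi^{(1)}$ by probing each coordinate of $\phi$ with proxy $\sigma^2q_i$, and $\phi^{(2)}$ by probing each with proxy $\sigma^2$. Put $\hat f=\phi^{(1)}-H\phi^{(2)}$. Let $\hat f'$ be an independent repetition with the same $U$. Reject if
$$\max_i\frac{|\hat f_i|}{\sqrt{q_i}}>11\alpha\qquad\text{or}\qquad\hat\Psi:=\sum_{i\in\mathcal I}\frac{\hat f_i\hat f_i'}{p_i}>200\alpha^2.$$
Since $\mathbb E[1/q_i]\le1+\log n$, (11) bounds the expected regret by $CdL\epsilon/\sigma^2$.

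*Noise.* Given $U$, the error $\hat f_i-f_i$ has proxy $\sigma^2(q_i+H_{ii})\le2\sigma^2q_i$. A union bound gives, with probability at least $0.99$,
$$|\hat f_i-f_i|\le\alpha\sqrt{q_i}\quad\text{for all }i. \tag{15}$$
Given $U$, the vector $(\hat f_i/\sqrt{p_i})_{i\in\mathcal I}$ has covariance at most $\Gamma=\sigma^2(I+\tilde H)$, where $\tilde H_{ij}=H_{ij}/\sqrt{p_ip_j}$ for $i,j\in\mathcal I$. Now $\mathbb E|\mathcal I|\le m+1$ and
$$\mathbb E\|\tilde H\|_{\rm F}^2=\sum_{i\ne j}H_{ij}^2+\sum_iH_{ii}^2/p_i\le2m.$$
Thus $\mathbb E\|\Gamma\|_{\rm F}^2\le6(m+1)\sigma^4$. For large $C_1$, Markov's inequality gives $\|\Gamma\|_{\rm F}\le\alpha^2/1000$ with probability at least $0.99$. Writing $\Psi=\sum_{i\in\mathcal I}f_i^2/p_i$, (14) gives, with probability at least $0.98$,
$$|\hat\Psi-\Psi|\le(\Psi+\alpha^2)/2. \tag{16}$$

*Small residual.* Suppose $|f|\le\alpha$. The probability that $f_i^2>100\alpha^2U_i$ for some $i$ is at most $0.01$. Since $\mathbb E\Psi=|f|^2$, the probability that $\Psi>100\alpha^2$ is at most $0.01$. With (15) and (16), the test accepts with probability at least $0.95$.

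*Large residual.* Suppose $|f|\ge400\alpha$. Call $i$ heavy if $f_i^2>144\alpha^2p_i$.

If the heavy coordinates carry at least half of $|f|^2$, then with probability at least $1-e^{-|f|^2/(288\alpha^2)}\ge0.99$, one of them has $U_i<f_i^2/(144\alpha^2)$. For that coordinate $|f_i|>12\alpha\sqrt{q_i}$, and (15) forces rejection.

Otherwise the remaining coordinates carry squared mass $\mu\ge80000\alpha^2$. Their contribution to $\Psi$ has mean $\mu$ and variance at most $144\alpha^2\mu$. It is at least $\mu/2$ with probability at least $0.99$, and then (16) forces rejection. In both cases the rejection probability is at least $0.95$.

**Amplification.** Repeat each test $CL$ times, take majority votes, and accept if both votes accept. Each vote errs with probability at most $\delta$. Since $\epsilon/\sigma^2=CkL/\epsilon$, the total expected regret is at most $C(DkL^3/\epsilon+\Lambda L^2)$. □

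## E The Guarded Learner: Proof of Theorem 1

If $\epsilon_0>1$, then (6) follows from $R_T\le T$, and (7) is immediate. Otherwise, let the audit continue beyond round $T$ for the analysis. This can only increase its regret.

**One attempt.** Consider a level $k$ in a phase that starts with an $\epsilon$-accurate estimate. By (T1), (5) and Lemma 2, its first sweep satisfies
$$\sigma\|P\zeta\|_{\rm loc}\le\alpha,\qquad\sigma\sup_{z\in2Q\mathcal B}\langle z,\zeta\rangle\le\alpha^2 \tag{17}$$
with conditional probability at least $1-2\delta$. Similarly, the fallback sweep satisfies $|y-\theta|\le\alpha$ with probability at least $1-\delta$. Call it a *failure* if any of these events, the event (9), or the guarantee of Lemma 3 does not hold.

**Accepted estimates are accurate for every bias.** Without a failure, acceptance implies $|e_1|<400\alpha$ and $|e_2|<8\alpha$. Since $Q\theta-\tilde\theta=Qe_1+e_2$,
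$$\|\theta'-\theta\|_{\rm loc}\le\sigma\|P\zeta\|_{\rm loc}+|Q\theta-\tilde\theta|\le409\alpha\le\epsilon/16.$$
The fallback estimate obeys the same bound. By Lemma 1(a), every phase begins accurately until the first failure.

There are at most $CL$ phases, each with at most $CL$ levels. The probability of any failure is therefore at most $CL^2\delta$. Regret incurred within the horizon after a failure contributes at most $CTL^2\delta\le C$ in expectation.

**True certificates are accepted.** Suppose the selected certificate contains $b$ and no failure occurs. The point $\theta^\circ=\nu_1-Qb$ lies in $\nu_1-Q\mathcal B$, and $|\theta^\circ-Q\theta|\le\alpha$. Put $z=\tilde\theta-\theta^\circ$, which lies in $2Q\mathcal B$. The projection inequality and (17) give
$$|z|^2\le\langle Qy-\theta^\circ,z\rangle\le\alpha|z|+\alpha^2.$$
Thus $|z|\le2\alpha$ and $|\tilde\theta-Q\theta|\le3\alpha$. Lemma 2 gives $|e_1|\le\alpha$, so $|e_2|\le4\alpha$ and the test accepts.

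**Audit regret.** Suppose $b\in\mathcal B_j$. Let $k_*$ be the smallest number $k_02^i$, $i\ge0$, with $k_*\sqrt{DT/d}\ge\mathfrak R_T(\mathcal B_j)$. Then
$$k_*\sqrt{DT/d}\le\sqrt{\kappa T}+2\mathfrak R_T(\mathcal B_j).$$
If $k_*\le d$, Proposition 1 makes $\mathcal B_j$ admissible at level $k_*$. The certificate selected there contains $\mathcal B_j$. So, without a failure, every phase stops by that level.

For an arbitrary bias, put $k_*=\infty$. In either case the levels tried in a phase, counting the fallback as level $d$, sum to at most $3\min\{k_*,d\}$. Summing the conditional costs in Lemmas 1 and 3 over levels and dyadic phases bounds the expected audit regret by
$$CDL^3\min\{k_*,d\}/\epsilon_0+C\Lambda L^4.$$
This also absorbs the failure contribution, because $DL^3/\epsilon_0\ge1$. We have $DL^3/\epsilon_0=\lambda\sqrt{DT/d}/C_0$. For large $C_0$, the bound is at most $\lambda\sqrt{dDT}+C\Lambda L^4$ for every bias. When $b\in\mathcal B_j$, it is also at most
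$$\lambda\big(\mathfrak R_T(\mathcal B_j)+\sqrt{\kappa T}\big)+C\Lambda L^4. \tag{18}$$

**Regret after the audit.** Without a failure, the final $\hat\theta$ is $\epsilon_*$-accurate. The guard limits the sum of estimated gaps to $(1+2/\gamma)\epsilon_*T+3$. By (3), the subsequent regret is at most $C\epsilon_0T/\gamma$. This proves (6).

If the guard switches, (3) shows that the proposal has already incurred regret at least $\epsilon_*T/\gamma$. Playing $\hat\pi$ afterwards costs at most $\epsilon_*T$. Whether or not it switches, the regret after the audit is therefore at most $1+\gamma$ times that of the proposal continued for $T$ of its own rounds.

That continued run uses $Z$ together with fresh contexts and rewards, so it has the law of $\mathsf A$ run alone. Taking expectations and adding (18) proves (7). □

## F The Necessary Price: Proof of Proposition 2

Put $\epsilon=4B/T\le1/2$. In the reference instance, take $\theta=-\epsilon\mathbf 1$, $b=0$ and zero levels. In alternative $i$, raise coordinate $i$ of $\theta$ by $2\epsilon$ and lower coordinate $i$ of $b$ by $2\epsilon$. The source law is unchanged, and all oscillations are at most one.

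Let $N_i$ count pulls of action $i$. The regret bound gives $\mathbb E_0N_i\le T/4$ and $\mathbb E_iN_i\ge3T/4$, so the transcript laws are at total variation distance at least $1/2$. Their relative entropy is $2\epsilon^2\mathbb E_0N_i$. Pinsker's inequality gives $\mathbb E_0N_i\ge1/(4\epsilon^2)$ for every $i$. Hence
$$\mathbb E_0R_T=\epsilon\sum_{i\le d}\mathbb E_0N_i\ge\frac d{4\epsilon}=\frac{dT}{16B}.\qquad\square$$
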